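# Best Standard Shapes for Minisum Location with Closest Distances in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex facility is to serve convex demand regions at the least sum of weighted closest distances. We ask how much is lost when its shape and orientation are fixed before the demand is known. The benchmark is a tailor-made convex facility of the same mean width (in the plane, the same perimeter), and savings are counted from the best point facility. We obtain an exact formula for the fraction of the savings that a given shape is sure to keep. The largest fraction is $2/\pi$ in the plane and $1/2$ in space, and in both cases it is attained precisely by the shapes of constant width. The result in space rests on a new covering theorem: a three-dimensional body of constant width 1 contains a translate of every convex set of mean width $1/2$. Partial results are given for higher dimensions.

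## Résumé

Une installation convexe doit desservir des régions de demande convexes en minimisant la somme pondérée des plus courtes distances. Sa forme et son orientation sont fixées avant que la demande soit connue. Nous calculons la fraction qu'elle conserve, dans le pire des cas, des économies d'une installation convexe faite sur mesure et de même largeur moyenne. La meilleure fraction vaut $2/\pi$ dans le plan et $1/2$ dans l'espace. Dans ces deux cas, elle est atteinte exactement par les formes de largeur constante.

## 1 Introduction

Brimberg and Wesolowsky (2001) studied minisum location when the customers and the new facility are areas, and travel takes place between their closest points. Their area facility has given dimensions and a given orientation, so that only its position is chosen. This suits a firm that builds to one standard design in many markets. Such a firm faces an earlier decision, which is the subject of this paper: what should the standard shape be?

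Much is now known about locating a point among convex sets; e.g., Mordukhovich and Nam (2011), Chi and Lange (2014), and Jahn et al. (2015). The location of facilities that are not points is reviewed in Díaz-Báñez et al. (2004). Shape has been treated as a decision variable by Carrizosa et al. (1998) for rectangles, and by Lemenant and Mainini (2012) for convex sets, in both cases for a known demand. We are not aware of work on choosing one shape for all demands.

We compare facilities of equal perimeter or, in space, of equal mean width. (A budget on area would make arbitrarily long thin facilities affordable.) The efficiency of a shape is the fraction of the tailor-made savings that it keeps in the worst case. Theorem 1 shows that this fraction is determined by the smallest convex set that cannot be translated into the shape.

The question then becomes one of covering, where two earlier results are the closest to ours. Bezdek and Connelly (1989) proved that a plane set of constant width 1 contains a translate of every closed curve of length 2; see also Bezdek and Bezdek (2009), Balitskiy (2016), and the recent account of translation covers in Balitskiy et al. (2026). Linhart (1977) proved that, in any dimension, a ball of diameter 1 contains a translate of every convex set whose mean width is that of a unit segment; see also Böröczky and Hug (2020). Combined with Theorem 1, these results settle the plane and show that the ball is a best shape in space. For a general body of constant width in space, applying Linhart's theorem to the inscribed ball guarantees only about 77.5% of the best efficiency, and this figure falls to 58.6% as the dimension grows.

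Our main result, Theorem 2, closes the gap in space: Linhart's ball may be replaced by any body of constant width. In dimensions four and higher we do not obtain a full characterization. Theorem 3 shows there that every body of constant width has at least 82.8% of the best efficiency, and becomes a best shape once it is sufficiently rounded.

## 2 The Model

A *region* is a nonempty compact convex subset of $\Re^N$, $N\ge2$; points and segments are allowed. The customers are regions $A_1,\dots,A_n$ with weights $w_i>0$. A facility occupying the region $S$ has cost

$$W(S)=\sum_{i=1}^n w_i\,d(S,A_i),\qquad d(S,A)=\min_{z\in S,\;y\in A}\|z-y\|, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm.

Let $h_S(u)=\max_{z\in S}u\cdot z$. The width of $S$ in the direction of a unit vector $u$ is $h_S(u)+h_S(-u)$. With $g$ a standard normal vector in $\Re^N$, we define the *size* of $S$ as

$$L(S)=\sqrt{2\pi}\;E\,h_S(g). \tag{2}$$

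This is the first intrinsic volume (e.g., see Schneider (2014)). The mean width of $S$ is $\beta_NL(S)$, where $\beta_N$ is the mean of $|u_1|$ over the unit sphere; thus $\beta_2=2/\pi$ and $\beta_3=1/2$. The size of a segment is its length, that of a plane region is half its perimeter, and that of a box is length plus breadth plus height. The function $L$ is continuous, invariant under translation, homogeneous of degree one, and strictly increasing under inclusion.

Let $W_0$ be the least cost of a point facility, and let $C$, the standard shape, be a region with $L(C)>0$. For a budget $b>0$, the savings of a tailor-made facility and of a standard one are

$$G^*=\sup_{L(S)\le b}\,[W_0-W(S)],\qquad G_C=\sup_x\left[W_0-W\!\left(x+\tfrac{b}{L(C)}\,C\right)\right]. \tag{3}$$

The *efficiency* $e(C)$ is the infimum of $G_C/G^*$ over all customers, weights and budgets with $G^*>0$. We compare savings rather than costs because the tailor-made cost may be zero.

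We say that $S$ *fits* in a set if some translate of $S$ is contained in it, and we put

$$\ell(C)=\inf\{L(S): S\text{ is a region that does not fit in }C\}. \tag{4}$$

By a limiting argument, every region of size at most $\ell(C)$ fits in $C$. A segment that is longer than the width of $C$ in its direction does not fit. Hence

$$\ell(C)\le\text{least width of }C\le\text{mean width of }C=\beta_NL(C). \tag{5}$$

Unit vectors $u_1,\dots,u_n$ with weights $w_i>0$ will be called a *balanced system* if $\sum w_iu_i=0$ and, up to a factor, this is the only linear relation among the $u_i$. Necessarily $n\le N+1$. The following test for containment is standard.

**Property 1** *If $S$ does not fit in the interior of $C$, there is a balanced system with*

$$\sum_i w_ih_S(u_i)\ge\sum_i w_ih_C(u_i). \tag{6}$$

*If $S$ does not fit in $C$, the inequality may be taken to be strict.*

**Proof:** The convex function $\Phi(x)=\max_{\|u\|=1}[h_S(u)+u\cdot x-h_C(u)]$ attains its minimum $\Phi^*$. We have $\Phi^*\ge0$ under the first hypothesis and $\Phi^*>0$ under the second. At a minimizer, the origin lies in the convex hull of the maximizing vectors $u$. A minimal set of these vectors whose hull contains the origin is affinely independent, and so gives a balanced system. The two sides of (6) differ by $\Phi^*\sum w_i$. □

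**Theorem 1** *For every standard shape in $\Re^N$,*

$$e(C)=\ell(C)/L(C). \tag{7}$$

*The infimum defining $e(C)$ is unchanged if only problems with at most $N+1$ point customers are considered.*

**Proof:** By scaling we may take $b=L(C)$. Put $t=\ell(C)/L(C)\le1$. Let $x^*$ be an optimal point facility, and let $L(S)\le b$. The region $S_t=(1-t)x^*+tS$ has size at most $\ell(C)$, so it lies in a translate of $C$. Since the $A_i$ are convex,

$$W(S_t)\le(1-t)W_0+tW(S).$$

Therefore $G_C\ge t\,[W_0-W(S)]$, and $e(C)\ge t$.

Now let $S$ be any region that does not fit in $C$, and take a balanced system for which (6) is strict. Place a customer of weight $w_i$ at the point $Ru_i$. For any region $X$,

$$W(X)\ge R\sum_i w_i-\sum_i w_ih_X(u_i),$$

and for fixed $X$ the difference of the two sides tends to zero as $R\to\infty$. The right side is unchanged when $X$ is translated. It follows that $W_0=R\sum w_i$ and $G_C\le\sum w_ih_C(u_i)$. Taking $X=(b/L(S))S$ gives

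$$\liminf_{R\to\infty}G^*\ge\frac{b}{L(S)}\sum_i w_ih_S(u_i)>0 .$$

By (6), $e(C)\le L(S)/b$. Taking the infimum over $S$ gives $e(C)\le t$. □

Comparing (5) and (7) gives the next result at once.

**Property 2** *We have $e(C)\le\beta_N$. Equality holds if and only if $C$ has constant width and $\ell(C)$ equals that width.*

For a plane shape with interior points, $2\ell(C)$ is the length of the shortest closed billiard trajectory in $C$, with reflections at corners allowed (Bezdek and Connelly (1989), Bezdek and Bezdek (2009)). The efficiency of a plane facility is therefore the length of this trajectory divided by the perimeter.

## 3 Reduction to Simplices

By Property 2, it remains to find $\ell(C)$ when $C$ has constant width. Following the approach of Bezdek and Connelly for curves, we replace a set that does not fit by an extremal one. As in Linhart's proof, we then work with the normal cones of a simplex.

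For distinct points $z_1,\dots,z_k$, $k\ge2$, define

$$K_j=\{y: y\cdot z_j\ge y\cdot z_l,\ \forall l\},\qquad p_j=P(g\in K_j),\qquad f_j=\sqrt{2\pi}\;E\left[g\,1_{\{g\in K_j\}}\right]. \tag{8}$$

Then $\sum p_j=1$ and $\sum f_j=0$. Ties in $\max_j g\cdot z_j$ have probability zero, so we may differentiate (2) under the expectation. This shows that $f_j$ is the gradient of $L(\mathrm{conv}\{z_1,\dots,z_k\})$ with respect to $z_j$.

For a segment, $p_1=p_2=1/2$ and $f_1=-f_2$ is a unit vector. For the vertices of a simplex with $k\ge3$, we have $0<p_j<1/2$.

**Property 3** *Suppose that $C$ has interior points and that $S$ does not fit in the interior of $C$. Then there is a simplex with $k$ vertices, $2\le k\le N+1$, such that*

$$\sum_{j=1}^k h_C(f_j)\le L(S), \tag{9}$$

*and either the inequality is strict or the simplex is $S$ itself.*

**Proof:** Take the balanced system of Property 1. Let $\lambda$ be the maximum of $\sum w_iu_i\cdot y_i$ subject to $L(\mathrm{conv}\{y_1,\dots,y_n\})\le1$. The maximum is positive. It is attained, because we may fix $y_1=0$ and size is at least diameter. By homogeneity,

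$$\sum_i w_iu_i\cdot y_i\le\lambda\,L(\mathrm{conv}\{y_1,\dots,y_n\}),\qquad\forall\,y_1,\dots,y_n. \tag{10}$$

Choose any points $y_i$, not all equal, that give equality in (10). Let $z_1,\dots,z_k$ be the distinct ones, and let $I_j=\{i:y_i=z_j\}$. The first-order condition with respect to $z_j$ is

$$\lambda f_j=\sum_{i\in I_j}w_iu_i. \tag{11}$$

Since the system is balanced, the only linear relation among the $f_j$ is $\sum f_j=0$, up to a factor. They therefore span a space of dimension $k-1$. By (8), they are parallel to the affine hull of the $z_j$. Hence the $z_j$ are the vertices of a simplex.

Choose $s_i\in S$ with $u_i\cdot s_i=h_S(u_i)$. Using (11) and the subadditivity of $h_C$, then (6), and then (10), we obtain

$$\lambda\sum_j h_C(f_j)\le\sum_i w_ih_C(u_i)\le\sum_i w_iu_i\cdot s_i\le\lambda L(\mathrm{conv}\{s_1,\dots,s_n\})\le\lambda L(S).$$

This proves (9). If equality holds throughout, then $S$ is the hull of the $s_i$, and these points give equality in (10). As $S$ is not a single point, we may then choose $y_i=s_i$. □

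**Property 4** *Let $C$ have constant width 1. For a simplex, choose numbers $\mu_j$ with $0\le p_j\mu_j\le\|f_j\|$, and put*

$$v=\sum_j p_j(1-2p_j),\qquad M_1=\sum_j p_j\mu_j,\qquad M_2=\sum_j p_j\mu_j^2 . \tag{12}$$

*Then*

$$\sum_j h_C(f_j)\ge M_1-\tfrac12\sqrt{(1+v)M_2}\,. \tag{13}$$

**Proof:** Let $c_j$ minimize $f_j\cdot x$ over $C$. Constant width gives $h_C(f_j)=\|f_j\|+f_j\cdot c_j$. Put $\bar c=\sum p_jc_j$ and $r_j=\|c_j-\bar c\|$. The diameter of $C$ is 1, so $r_j\le1$. Since $\sum f_j=0$,

$$\sum_j h_C(f_j)=\sum_j\left[\|f_j\|+f_j\cdot(c_j-\bar c)\right]\ge\sum_j\|f_j\|(1-r_j)\ge M_1-\sum_j p_j\mu_jr_j .$$

Furthermore,

$$\sum_j p_jr_j^2=\sum_{j<l}p_jp_l\|c_j-c_l\|^2\le\sum_{j<l}p_jp_l=\frac{1+v}{4}.$$

The Cauchy–Schwarz inequality now gives (13). □

To use (13), we need a lower bound on $\|f_j\|$ in terms of $p_j$. Fix a vertex of a simplex with $k\ge3$, and drop the subscript $j$. Its cone has the form $K=\{y:\nu_l\cdot y\ge0,\ l=1,\dots,k-1\}$, where the $\nu_l$ are linearly independent unit vectors.

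Write the point of $\mathrm{conv}\{\nu_l\}$ closest to the origin as $u\sin r$, with $\|u\|=1$ and $0<r<\pi/2$. Let $J$ index the $\nu_l$ that have a positive coefficient in this point. Then $|J|\ge2$, and

$$\nu_l\cdot u\ge\sin r,\ \ \forall l;\qquad \nu_l=u\sin r-\tau_l\cos r,\ \ \forall l\in J. \tag{14}$$

Here the $\tau_l$ are distinct unit vectors orthogonal to $u$, and a positive combination of them vanishes. Two facts follow from (14):

(a) $K$ contains every vector that makes an angle of at most $r$ with $u$;

(b) if $su+x\in K$ with $x\perp u$, then $\tau_l\cdot x\le s\tan r$ for all $l\in J$, and hence $s\ge0$.

The simplest example is a plane wedge of half-angle $r$, for which direct integration gives

$$p=r/\pi,\qquad f=u\sin r. \tag{15}$$

## 4 The Plane and Space

We first show that, in three dimensions, no cone $K_j$ has a shorter $f_j$ than the wedge of equal probability. On the unit sphere a wedge appears as a lune. The proof compares a spherical triangle with the lune of the same inradius, a comparison made for volumes by Bezdek and Schneider (2010).

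**Property 5** *For a simplex with at most four vertices, $\|f_j\|\ge\sin(\pi p_j)\ge3p_j-4p_j^3$.*

**Proof:** For $0\le p\le1/2$, concavity gives $p\le\sin(\pi p/3)\le1/2$. The function $3y-4y^3$ increases on $[0,1/2]$, so the second inequality follows from the triple-angle formula.

The values $p$ and $\|f\|$ do not depend on the dimension of the surrounding space. The first inequality is thus an equality for $k=2$ and, by (15), for $k=3$. For $k=4$ we work in $\Re^3$ and identify a cone with its trace on the unit sphere, which has area element $d\theta$. Then $p=\frac1{4\pi}\int_Kd\theta$ and $f=\frac1\pi\int_K\theta\,d\theta$. With $u$ and $r$ as in (14), define

$$\Delta(X)=\frac1\pi\int_X\left(u\cdot\theta-\frac\pi4\cos r\right)d\theta ,$$

so that $\Delta(K)=u\cdot f-\pi p\cos r$. By (15), a lune of half-angle $r$ centered at $u$ has the value $\Delta_0=\sin r-r\cos r$. It is enough to prove that $\Delta(K)\ge\Delta_0$, since the concavity of the sine then gives

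$$\|f\|\ge u\cdot f\ge\sin r+(\pi p-r)\cos r\ge\sin(\pi p).$$

There are two possibilities.

*Case 1: $|J|=3$.* The three $\tau_l$ divide the directions at $u$ into angles smaller than $\pi$. Cut $K$ from $u$ along the $\tau_l$ and along the bisectors of these angles. This gives six right triangles, whose angles $\alpha$ at $u$ are less than $\pi/2$ and sum to $2\pi$.

In such a triangle $X_\alpha$, the arc leaving $u$ at angle $\varphi$ from $\tau_l$ has length $\varrho$, where $\tan\varrho\cos\varphi=\tan r$. Thus $y(\varphi)=\cos\varrho$ decreases from $\cos r$ to $0$ on $[0,\pi/2]$. In polar coordinates about $u$,

$$\Delta(X_\alpha)-\frac{\alpha}{2\pi}\Delta_0=\frac1{2\pi}\int_0^\alpha Q(y(\varphi))\,d\varphi, \tag{16}$$

where

$$Q(y)=1-y^2-\frac\pi2(1-y)\cos r-\Delta_0 .$$

We have $Q(\cos r)=H(r)\cos r$, with

$$H(r)=r-\frac\pi2(1-\cos r)-\frac{\sin r\cos r}{1+\sin r},\qquad H'(r)=\sin r\left(\frac1{1+\sin r}+1-\frac\pi2\right).$$

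The function $H$ vanishes at $0$ and at $\pi/2$, and $H'$ changes sign once, from positive to negative. Hence $Q(\cos r)>0$.

Since $Q$ is concave, the integrand in (16) starts positive, and stays negative once it has become negative. The integral is zero at $\alpha=\pi/2$, because $X_{\pi/2}$ is a quarter of the lune. It is therefore nonnegative for all $\alpha\le\pi/2$. Summing over the six triangles gives $\Delta(K)\ge\Delta_0$.

*Case 2: $|J|=2$.* Say $J=\{1,2\}$. Then $\tau_2=-\tau_1$, and the first two constraints define a lune of half-angle $r$ centered at $u$. We obtain $K$ by removing from this lune the part $T$ where $\nu_3\cdot\theta<0$. It must be shown that $\Delta(T)\le0$.

By linear independence of the $\nu_l$, $\nu_3\cdot\theta$ is negative at one corner of the lune and positive at the other. Measure the colatitude $\vartheta$ from the first corner, and the longitude $\psi\in[-r,r]$ from the meridian through $u$. Then $u\cdot\theta=\sin\vartheta\cos\psi$, and each meridian meets $T$ in an arc $0\le\vartheta<\Theta$, where $\Theta$ depends on $\psi$.

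By (a), $T$ misses the cap $u\cdot\theta\ge\cos r$, and this cap contains the point $\vartheta=\pi/2$ of the meridian. Thus $\Theta\le\pi/2$ and $\sin\Theta\cos\psi\le\cos r$. Consequently,

$$\int_0^\Theta\left(\sin\vartheta\cos\psi-\frac\pi4\cos r\right)\sin\vartheta\,d\vartheta\le-Z(\Theta)\cos\psi,$$

where

$$Z(\Theta)=\frac\pi4\sin\Theta\,(1-\cos\Theta)-\int_0^\Theta\sin^2\vartheta\,d\vartheta .$$

Now $Z(0)=Z(\pi/2)=0$, and

$$Z'(\Theta)=(1-\cos\Theta)\left[\left(\frac\pi2-1\right)\cos\Theta-\left(1-\frac\pi4\right)\right]$$

changes sign once, from positive to negative. Hence $Z\ge0$ on $[0,\pi/2]$. Integrating over $\psi$ gives $\Delta(T)\le0$. □

Property 5 permits the choice $\mu_j=3-4p_j^2$ in (13). What remains is an algebraic inequality.

**Property 6** *Let $p_1,\dots,p_4\in[0,1/2]$ have sum 1. Put $\mu_j=3-4p_j^2$, and define $v$, $M_1$ and $M_2$ by (12). If $v>0$, then*

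$$M_1-\tfrac12\sqrt{(1+v)M_2}>1 .$$

**Proof:** Let $\sigma_2,\sigma_3,\sigma_4$ be the elementary symmetric functions of the $p_j$, so that $v=4\sigma_2-1$. Put

$$\xi=p_1+p_2-p_3-p_4,\qquad\eta=p_1-p_2+p_3-p_4,\qquad\zeta=p_1-p_2-p_3+p_4,$$

and $\omega=\xi\eta\zeta$. Expansion gives

$$\xi^2+\eta^2+\zeta^2=1-2v,\qquad\omega=1-4\sigma_2+8\sigma_3 .$$

Each sum $\pm\xi\pm\eta\pm\zeta$ equals $\pm(4p_j-1)$ for some $j$. Thus $|\xi|+|\eta|+|\zeta|\le1$, and squaring yields $v\ge|\xi\eta|+|\eta\zeta|+|\zeta\xi|$. By the arithmetic–geometric mean inequality, $|\omega|^{1/3}\le1/3$ and $v\ge3|\omega|^{2/3}$. We conclude that

$$v\le\tfrac12,\qquad|\omega|\le\tfrac1{27},\qquad|\omega|\le\tfrac v9 . \tag{17}$$

Newton's identities give

$$\sum p_j^3=1-3(\sigma_2-\sigma_3),\qquad\sum p_j^5=1-5(1-\sigma_2)(\sigma_2-\sigma_3)-5\sigma_4 .$$

Here $\sigma_2-\sigma_3=(2+v-\omega)/8$, while $16\sigma_4-\omega=\prod(1-2p_j)\ge0$. Substituting in $M_1=3-4\sum p_j^3$ and $M_2=9-24\sum p_j^3+16\sum p_j^5$, we obtain

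$$M_1=2+\tfrac32(v-\omega),\qquad M_2\le4+\tfrac12(13+5v)(v-\omega).$$

Therefore

$$\begin{aligned}8(M_1-1)^2-2(1+v)M_2&\ge v(3-5v^2)-\omega(11+18v-5v^2)+18\omega^2\\&\ge v(3-5v^2)-|\omega|(11+18v).\end{aligned} \tag{18}$$

If $0<v\le1/3$, then (17) shows that the last expression is at least $v(22/9-17/9)>0$. If $1/3\le v\le1/2$, the concave function $v(3-5v^2)$ is at least $\min\{22/27,\,7/8\}=22/27$, whereas $|\omega|(11+18v)\le20/27$. In both cases (18) is positive. Since $M_1>1$, the result follows. □

We can now answer the question posed in the introduction.

**Theorem 2** *Let $N=2$ or $N=3$.*

*(i) A body of constant width 1 contains a translate of every region of size at most 1. Unless the region is a unit segment, the translate can be placed in the interior.*

*(ii) The efficiency of a standard shape is at most $2/\pi$ for $N=2$, and at most $1/2$ for $N=3$. The bound is attained if and only if the shape has constant width.*

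**Proof:** Let $C$ have constant width 1. Suppose that $L(S)\le1$ and that $S$ does not fit in the interior of $C$. Property 3 supplies a simplex with $k\le4$ vertices and $\sum h_C(f_j)\le L(S)\le1$.

If $k\ge3$, then $v>0$. Properties 4, 5 and 6, with $p_4=0$ when $k=3$, give $\sum h_C(f_j)>1$, which is a contradiction. Hence $k=2$ and $\sum h_C(f_j)=1$. Equality then holds in (9), so $S$ is a unit segment.

It follows that $\ell(C)=1$, and so unit segments also fit in $C$. This proves (i). Part (ii) follows from Property 2. □

For $N=2$, the covering statement in (i) is the theorem of Bezdek and Connelly, since a plane region is the hull of its boundary curve. In space, (i) is more than a statement about curves. The hull of a closed curve of length 2 always has size at most 1, but not every region of size 1 is such a hull. For example, the regular tetrahedron of size 1 has edge 0.548, and a closed curve through its vertices has length at least 2.19.

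The results are illustrated by the following examples in the plane. Take two point customers of unit weight on a horizontal line, more than one unit apart, and let $b=1$. The tailor-made facility is a unit segment, which saves 1. An upright square of the same perimeter saves 0.5. A disc saves 0.637, and so does a Reuleaux triangle in any orientation. By Theorem 2, no demand is worse than this one for the last two shapes.

Two customers do not always give the worst case. Let $C$ be an equilateral triangle of side 1, for which the least width in (5) gives only $e(C)\le0.577$. Place three distant customers of unit weight along the outer normals of its sides. Then $C$ saves $\sqrt3/2$, while the inverted triangle saves $\sqrt3$. The ratio $1/2$ is exactly $e(C)$, because the shortest closed billiard trajectory joins the midpoints of the sides.

If $C$ is centrally symmetric, it contains a ball whose diameter is its least width. By (5) and Theorem 2, $\ell(C)$ then equals that width. Table 1 collects some values.

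| Plane shape | $e(C)$ | Shape in space | $e(C)$ |
|---|---|---|---|
| Any shape of constant width | $2/\pi\approx0.637$ | Any body of constant width | $1/2$ |
| Regular hexagon | $1/\sqrt3\approx0.577$ | Circular cylinder, height equal to diameter | $2/(2+\pi)\approx0.389$ |
| Square or equilateral triangle | $1/2$ | Cube | $1/3$ |
| Rectangle, sides $a_1\le a_2$ | $a_1/(a_1+a_2)$ | Box, edges $a_1\le a_2\le a_3$ | $a_1/(a_1+a_2+a_3)$ |

Table 1: Efficiencies of some standard shapes

## 5 Higher Dimensions

Properties 5 and 6 are limited to four vertices. A weaker substitute for Property 5 holds for any number.

**Property 7** *For every simplex, $\|f_j\|/p_j\ge2+2(\sqrt2-1)(1-2p_j)$.*

**Proof:** Equality holds for a segment, so let $k\ge3$, and take $u$ and $r$ from (14). We prove the two bounds

$$\frac{u\cdot f}{p}\ge4(1-p)\sin r,\qquad\frac{u\cdot f}{p}\ge\frac{\pi\sin r}{r}. \tag{19}$$

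Let $\gamma_l$ be the integral of the standard normal density over the facet of $K$ with normal $\nu_l$. The divergence theorem gives $f=\sqrt{2\pi}\sum\gamma_l\nu_l$. The Gaussian Cheeger inequality states that a set of probability $p$ has Gaussian perimeter at least $4p(1-p)/\sqrt{2\pi}$ (e.g., see Ledoux (1994)). The Gaussian perimeter of $K$ is $\sum\gamma_l$, and $\nu_l\cdot u\ge\sin r$, so the first bound follows.

For the second bound, put $\rho=\tan r$ and $\Omega=\{x\perp u:u+x\in K\}$. For $s>0$, let $F(s)$ and $\Gamma(s)$ be the integrals of the standard normal density of $u^\perp$ over $s\Omega$ and over its boundary, respectively. By (a), every facet hyperplane of $\Omega$ is at distance at least $\rho$ from the origin. Hence $F'(s)\ge\rho\,\Gamma(s)$.

Divide $u^\perp$ into the cones $D_l$, $l\in J$, on which $\tau_l\cdot x$ is largest. Since a positive combination of the $\tau_l$ vanishes, $\tau_l\cdot x\ge0$ on $D_l$. A ray in the direction $\tau_l$ that starts in $s\Omega\cap D_l$ stays in $D_l$. By (b), it leaves $s\Omega$ at a point where $\tau_l\cdot x\le s\rho$. The integral of the density along any chord of $s\Omega\cap D_l$ parallel to $\tau_l$ is therefore at most $\chi(s\rho)$ times the density at the exit point, where $\chi$ is the increasing function

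$$\chi(y)=e^{y^2/2}\int_0^y e^{-t^2/2}\,dt .$$

Integrating over the chords and summing over $l$, we obtain $F(s)\le\chi(s\rho)\Gamma(s)$.

For the plane wedge of half-angle $r$, the function corresponding to $F$ is $F_0(s)=P(|g_1|\le s\rho)$, and $F_0'/F_0=\rho/\chi(s\rho)$. We have shown that $F'/F\ge F_0'/F_0$, so $F/F_0$ is nondecreasing. Given $g\in K$, the variable $u\cdot g$ has a density proportional to $F(s)e^{-s^2/2}$ on $s>0$. Its mean is thus at least the corresponding mean for the wedge. By (15), this is the second bound.

The first bound in (19) increases with $r$ and the second decreases. They agree at $r=\pi/(4q)$, where $q=1-p$. Hence

$$\|f\|/p\ge4q\sin\frac{\pi}{4q}.$$

The right side is concave for $1/2\le q\le1$, with end values $2$ and $2\sqrt2$. It lies above its chord, which is the stated bound. □

**Theorem 3** *Let $N\ge2$, let $C$ have constant width 1, and let $B$ be the ball of diameter 1 centered at the origin. Then:*

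*(i) $e(C)\ge2(\sqrt2-1)\beta_N>0.828\,\beta_N$;*

*(ii) for every $t\ge\sqrt2-1$, the rounded shape $C+tB$ has the greatest possible efficiency, $\beta_N$.*

**Proof:** For any simplex, take $\mu_j=2+2(\sqrt2-1)(1-2p_j)$, as Property 7 allows. Then $M_1=2+2(\sqrt2-1)v$. By convexity of the square, $\mu_j^2\le4+4(1-2p_j)$, so $M_2\le4(1+v)$. Property 4 gives

$$\sum_j h_C(f_j)\ge1-(\sqrt2-1)^2v. \tag{20}$$

Since $v\le1$, Property 3 shows that $\ell(C)\ge2(\sqrt2-1)$. Part (i) now follows from Theorem 1.

We also have $\sum h_B(f_j)=\frac12\sum\|f_j\|\ge1+(\sqrt2-1)v$. Adding $t$ times this inequality to (20) gives $\sum h_{C+tB}(f_j)\ge1+t$ whenever $t\ge\sqrt2-1$. The body $C+tB$ has constant width $1+t$, so (ii) follows from Properties 2 and 3. □

## 6 Conclusions

We have considered the choice of a standard shape, with fixed orientation, for a convex facility in minisum location with closest distances. Its worst-case efficiency is a purely geometric ratio, and problems with at most $N+1$ point customers suffice to determine it. In the plane and in space, the best shapes are exactly those of constant width. A Reuleaux triangle thus gives the same guarantee as a disc, and a Meissner body the same as a ball.

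For $N\ge4$ we have shown that constant width is necessary for a best shape, and that it is sufficient after rounding. Whether it is sufficient without rounding remains open. It would also be of interest to find the best standard shape when the facility may be rotated at each site.
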